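\documentclass[journal,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,cite,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ox}{\otimes}
\newcommand{\pub}{\mathrm{pub}}
\newcommand{\ideal}{\mathrm{id}}

\begin{document}

\title{Optimal Distillation of Ideal Threshold Schemes from Multipartite Pure States, and Omniscience with Public Qubits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the optimal rate at which local operations and classical
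communication (LOCC) convert copies of an arbitrary multipartite pure state into
a $t$-out-of-$N$ threshold scheme for a quantum secret, with shares
asymptotically of the size of the secret. The parties cooperate during the
conversion, some of them may be helpers, and whatever they discard is lost to
everybody. The rate is a linear program in the entropies of a single copy, and
one non-interactive round attains it. For $N=1$ it is the min-cut formula for the
entanglement of assistance. When there are no helpers and all shares are needed,
it is $\min_{\cP}\sum_{T\in\cP}S(A_T)/(2|\cP|-2)$, the minimum being over
partitions of the parties, even for shares of unrestricted size. This extends the
spanning tree packing rate from networks of EPR pairs to all pure states, and it
is at least half of the smallest cut entropy. If the parties may also deposit
qubits in a public register that is read only after the protocol, then the same
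program without its sign constraints gives the capacity of every mixed state, for
every threshold and any share size. For classical secrets, threshold one and no
helpers, this capacity is the omniscience formula of Csisz\'ar and Narayan with
von Neumann entropies in place of Shannon entropies.
\end{abstract}

\section{Introduction and preliminaries}
Two exact formulas stand out in the theory of converting correlations among many
parties. The first is quantum. From copies of a pure state $\psi^{A_1\ldots A_m}$,
local operations and classical communication (LOCC) produce EPR pairs between
parties $1$ and $2$ at the optimal rate \cite{SVW,HOW}
\begin{equation}
  \label{eq:mincut}
  \min\{S(A_T) : 1\in T,\ 2\notin T\}.
\end{equation}
The second is classical. If $A_1,\ldots,A_m$ are random variables, public
discussion produces a secret key common to all parties at the optimal
rate \cite{CN04,ChanZheng}
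\begin{equation}
  \label{eq:CN}
  H(A_{[m]})-R_{\text{CO}}
   = \min_{\cP}\frac{\sum_{T\in\cP}H(A_T)-H(A_{[m]})}{|\cP|-1}.
\end{equation}
Here $R_{\text{CO}}$ is the least total rate of communication for omniscience
(CO), and $\cP$ runs over partitions of the parties. The first formula covers
every pure state but serves only two users. The second serves all users but
covers only classical sources.

Salek and Winter \cite{SW} brought the two theories together. They extended CO to
decoders with quantum side information and ran it coherently. This gave lower
bounds on the distillable common randomness and on the rate of
Greenberger-Horne-Zeilinger (GHZ) distillation, improving on Vrana and
Christandl \cite{VC}; see \cite{SW2} for conference keys and mixed states. The GHZ
capacity has since been found for networks of independent EPR pairs and GHZ
states \cite{Sun,SE,IRT}. For general pure states no single-letter formula is
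known. The rate guaranteed by entanglement combing \cite{YE} can be smaller than
the least cut entropy by a factor $m-1$, and the general partition bound
of \cite{SE} needs regularisation.

We show that an exact theorem for all pure states and any number of users does
exist when the target is secret sharing, one of the principal uses of GHZ
states \cite{HBB}. We take it in the threshold form for quantum
secrets \cite{CGL}. There are a dealer and $N$ players, together called the
\emph{users}, and the remaining parties are helpers. After the protocol, any $t$
players must be able to recover the dealer's secret jointly, and any $t-1$ must
know nothing about it. A share cannot be smaller than the
secret \cite{Gottesman,Imai}, and we call a scheme \emph{ideal} if it meets this
bound asymptotically. The code is not prescribed and may depend on the source and
on the messages. All parties follow the protocol, and systems that they discard
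are unavailable to every coalition. Some discarding is part of any quantum
threshold scheme with $2t>N+1$ \cite{CGL}.

Let $\nu(T)$ be the number of users in a set $T$ of parties, and put
\begin{equation}
  \label{eq:f}
  f(T)=\min\{\nu(T),\,2t-\nu(T)\}.
\end{equation}
Our main result, Theorem \ref{thm:locc}, is that the LOCC capacity of a pure state
for ideal schemes equals
\begin{equation}
  \label{eq:main}
  \max\Bigl\{k \,:\, \exists\, q_1,\ldots,q_m\geq 0\ \ \forall T\subseteq[m]\quad
     S(A_T)+\sum_{i\in T}q_i\geq kf(T),\ \text{with equality for } T=[m]\Bigr\}.
\end{equation}
The number $kf(T)$ is the entropy of $T$ in an ideal scheme of rate $k$, and $q_i$
is the rate at which party $i$ discards qubits. For $N=t=1$ we recover
Eq.~(\ref{eq:mincut}). For $t=N=m-1$ the restriction on the shares can be dropped,
and the capacity is
\begin{equation}
  \label{eq:partition}
  \min_{\cP}\frac{\sum_{T\in\cP}S(A_T)}{2(|\cP|-1)}.
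\end{equation}
So for this task every pure state yields at least half of its smallest cut
entropy, however many parties there are.

A negative $q_i$ has a meaning too: party $i$ makes qubits public. If that is
allowed, the program without sign constraints is the capacity of every
\emph{mixed} state, for every threshold and any share size
(Theorem \ref{thm:public}). For classical secrets, $t=1$ and no helpers, we obtain
exactly Eq.~(\ref{eq:CN}) with von Neumann entropies
(Corollary \ref{cor:omniscience}). For classical sources and secrets, public bits
suffice, which extends Eq.~(\ref{eq:CN}) to all thresholds when the parties can
erase data (Theorem \ref{thm:classical}).

The closest earlier work is the following. For two parties, the capacity with
public qubits is that of the quantum one-time pad of Schumacher and
Westmoreland \cite{SchW} and of its conditional version \cite{SWW}.
Wakakuwa \cite{Wakakuwa} treats several senders and one receiver. Lalou, Natur and
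Pereg \cite{LNP} study quantum secret sharing over a broadcast channel, and obtain
a regularised capacity formula, with a closed form for dephasing noise.
Classically, Csisz\'ar and Narayan \cite{CN10} found the capacity when given
coalitions must recover a key hidden from an outsider, and an upper bound when it
must also be hidden from smaller coalitions; in \cite{ZLLS} the players keep their
whole observations. The case $2t=N+1$ of Eq.~(\ref{eq:main}), where nothing is
discarded, concerns absolutely maximally entangled states \cite{Helwig}, and is
close to the known theory of assisted concentration and random tensor
networks \cite{HOW,RTN}.

Our tools are established ones. The protocol combines random
measurements \cite{HOW} with random partial traces \cite{ADHW}, and is analysed by
simultaneous decoupling \cite{CW,CGB}. The converse uses fractional partitions as
in \cite{CN04}, monotonicity of the kind known for multipartite squashed
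entanglement \cite{Yang,AHS}, and the strengthened submodularity used to bound
share sizes \cite{Csirmaz}. The contribution is the program (\ref{eq:main}) and the
proof that the two sides meet. They meet because the systems discarded by an
arbitrary protocol, however they are entangled, can be accounted for by a single
vector of rates.

Section \ref{sec:public} treats mixed states and public qubits, and
Section \ref{sec:locc} pure states and LOCC. Section \ref{sec:end} gives examples
and lists what remains open. The decoupling lemma is proved in the Appendix.

\medskip
\textbf{Notation.} All systems are finite-dimensional, $|A|$ is the dimension of
$A$, and logarithms are binary. We write $\pi$ for a maximally mixed and $\Phi$
for a maximally entangled state. For $T\subseteq[m]=\{1,\ldots,m\}$, the
complement is $T^c$, the joint system is $A_T$, and $q(T)=\sum_{i\in T}q_i$. The
symbol $\min_{\cP}$ refers to partitions of $[m]$ into at least two non-empty
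blocks. The indicator of a condition is $\one[\,\cdot\,]$. A set function $g$ is
submodular if and only if its second differences
$g(Ti)+g(Tj)-g(T)-g(Tij)$ are non-negative for all distinct $i,j\notin T$, where
$Ti=T\cup\{i\}$. By strong subadditivity, $T\mapsto S(A_T|Z)$ is submodular for
every state. The facts we need about such functions are collected in
Lemma \ref{lemma:submodular}.

\section{Secret sharing with public qubits and omniscience}
\label{sec:public}
The parties hold $n$ copies of a state $\rho^{A_{[m]}D}$. The system $D$, which may
be trivial, belongs to no party and will be public. Party $1$ is the dealer,
parties $2,\ldots,u$ are the players, where $u=N+1\leq m$, and the others are
helpers. We fix a threshold $1\leq t\leq N$.

\medskip
\begin{definition}[Secret sharing protocol]
\label{def:protocol}
A protocol has two steps.
\begin{description}
  \item[Step 1)] In each of finitely many rounds, one party applies a local
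  instrument with finitely many outcomes, which may depend on earlier messages,
  and broadcasts the outcome. The transcript is $X$.
  \item[Step 2)] Each party $i$ applies a local channel depending on $X$, with
  outputs $K_i$ and $P_i$. It keeps $K_i$, which is trivial for helpers, and
  deposits $P_i$ in a public register.
\end{description}
The \emph{public record} is $Y=XD^nP_{[m]}$. Let $\sigma^{K_{[m]}Y}$ be the final
state. The protocol is \emph{$\varepsilon$-good for a quantum secret} if every set
$J$ of $t$ players has a channel $\mathcal{D}_J:K_JY\to\widehat{K}\cong K_1$ with
\begin{equation}
  \label{eq:recovery}
  \tfrac12\bigl\|(\id\ox\mathcal{D}_J)\sigma^{K_1K_JY}-\Phi^{K_1\widehat{K}}\bigr\|_1\leq\varepsilon,
\end{equation}
and every set $J$ of $t-1$ players satisfies
\begin{equation}
  \label{eq:secrecy}
  \tfrac12\bigl\|\sigma^{K_1K_JY}-\pi^{K_1}\ox\sigma^{K_JY}\bigr\|_1\leq\varepsilon.
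\end{equation}
For a \emph{classical secret}, $K_1$ is classical and $\Phi$ is replaced by the
state of two equal, uniformly distributed random variables.
\end{definition}

\medskip
\begin{remark}
To share an actual secret, the dealer teleports it through $K_1$, or adds it to
$K_1$ in the classical case, and announces the result. No party can act on $D^n$
or on another party's deposit during the protocol, so deposits cannot be used to
distribute entanglement. A purification of $\rho$ is not given to any coalition.
If $D$ and all $P_i$ are trivial, Definition \ref{def:protocol} describes a
general LOCC protocol.
\end{remark}

\medskip
\begin{definition}
\label{def:rates}
A rate $R$ is \emph{achievable} if for every $\varepsilon>0$ and all large $n$
there is an $\varepsilon$-good protocol with $\log|K_1|\geq n(R-\varepsilon)$. It
is achievable with \emph{ideal shares} if in addition
$\log|K_j|\leq\log|K_1|+n\varepsilon$ for all $j$. The suprema of the achievable
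rates for quantum and for classical secrets, with shares of any size, are
$Q_t^{\pub}(\rho)$ and $C_t^{\pub}(\rho)$.
\end{definition}

\medskip
All our capacities come from one program. Let $s(T)=S(A_T|D)_\rho$, and let $f$ be
as in Eq.~(\ref{eq:f}), with $\nu(T)=|T\cap[u]|$. For $\Omega\subseteq[m]$, call
$k\geq0$ \emph{$\Omega$-feasible} if there is $q\in\RR^m$ with
\begin{equation}
  \label{eq:LP}
  s(T)+q(T)\geq kf(T)\ \ (T\subseteq[m]),\qquad
  s([m])+q([m])=kf([m]),\qquad
  q_i\geq0\ \ (i\in\Omega).
\end{equation}
Let $k_t^\Omega(\rho)$ be the largest such $k$. We use $\Omega\neq\emptyset$ only
in the \emph{pure case}, by which we mean that $\rho$ is pure and $D$ is trivial.
Thus $k=0$ is always feasible: take $q=0$ in the pure case, and use
Lemma \ref{lemma:submodular}(i) otherwise. Since
$f(T)=2\min\{\nu(T),t\}-\nu(T)$ and $1\leq t<u$,
\begin{equation}
  \label{eq:split}
  f(T)+f(T^c)-f([m])\geq2 \quad\text{whenever both $T$ and $T^c$ contain a user}.
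\end{equation}
Adding the constraints for such $T$ and $T^c$ shows that $k_t^\Omega$ is finite.

Weights $\lambda_T\geq0$ on the non-empty sets $T$ are \emph{$\Omega$-admissible}
if $\sum_{T\ni i}\lambda_T\leq1$ for $i\in\Omega$ and $\sum_{T\ni i}\lambda_T=1$
for $i\notin\Omega$. For $\Omega=\emptyset$ these are the \emph{fractional
partitions}. For a set function $g$ we write
\[
  \Lambda[g]=\sum_T\lambda_Tg(T)-g([m]).
\]

\begin{lemma}
\label{lemma:dual}
A number $k\geq0$ is $\Omega$-feasible if and only if $k\Lambda[f]\leq\Lambda[s]$
for all $\Omega$-admissible weights.
\end{lemma}

\begin{IEEEproof}
Put $b=kf-s$. Minimise $q([m])$ subject to $q(T)\geq b(T)$ for all
$T\neq\emptyset$ and $q_i\geq0$ on $\Omega$. The minimum is at least $b([m])$, and
$k$ is feasible exactly when it equals $b([m])$. By linear programming duality,
the minimum is the maximum of $\sum_T\lambda_Tb(T)$ over $\Omega$-admissible
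weights.
\end{IEEEproof}

\medskip
The next lemma contains all our quantum protocols. As in \cite{SW}, a protocol is
\emph{non-interactive} if each party sends one message, which does not depend on
the others' messages.

\medskip
\begin{lemma}
\label{lemma:coding}
Suppose that $\Omega=\emptyset$, or that we are in the pure case. Then every
$\Omega$-feasible $k$ is achievable for a quantum secret, with ideal shares, by
non-interactive protocols in which $P_i$ is trivial for all $i\in\Omega$.
\end{lemma}

\begin{IEEEproof}
Let $(k,q)$ satisfy Eq.~(\ref{eq:LP}) with $k>0$. We first make the inequalities
strict. Suppose that $s(V)+s(V^c)=s([m])$ for some non-empty $V\subsetneq[m]$.
Adding the constraints for $V$ and $V^c$ gives $f([m])\geq f(V)+f(V^c)$. By
Eq.~(\ref{eq:split}) all users lie on one side, say in $V$. Then $f(V)=f([m])$ and
$f(V^c)=0$, so both constraints are equalities. Hence the restriction of $q$ to
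$V$ is feasible for $\rho^{A_VD}$, and we may ignore the helpers in $V^c$. In the
pure case $s(V)=0$, so this marginal is again pure. After repeating this step we
can assume
\[
  s(T)+s(T^c)>s([m]) \qquad (\emptyset\neq T\subsetneq[m]).
\]
Now there is $q^0$ with $s([m])+q^0([m])=0$ and $s(T)+q^0(T)>0$ for all these $T$.
In the pure case take $q^0=0$. Otherwise let $-q^0$ be the average, over all
orderings of the parties, of the vectors $y$ of increments of $s$ in
Lemma \ref{lemma:submodular}(i). Each has $y(T)\leq s(T)$, and an ordering that
puts $T$ last has $y(T)=s([m])-s(T^c)<s(T)$. Mixing $(k,q)$ with a small amount of
$(0,q^0)$ keeps the sign constraints and loses arbitrarily little rate. So we may
assume
\begin{equation}
  \label{eq:strict}
  s(T)+q(T)>kf(T)\quad(\emptyset\neq T\subsetneq[m]),\qquad s([m])+q([m])=kf([m]).
\end{equation}

\emph{The protocol.} Fix $0<\delta<k$. Party $i$ embeds $A_i^n$ in a space
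$X_i\ox K_i\ox G_i\ox P_i$, where $|X_i|=|A_i|^n$ and
\[
  \log|G_i|=\lceil n\max\{q_i,0\}\rceil,\qquad \log|P_i|=\lceil n\max\{-q_i,0\}\rceil.
\]
The register $K_i$ has $\lceil nk\rceil$ qubits for a player,
$\lceil n(k-\delta)\rceil$ for the dealer, and none for a helper. Each party
applies an independent Haar-random unitary. It then measures $X_i$ and announces
the outcome, keeps $K_i$, deposits $P_i$ and discards $G_i$.

For a set $J$ of $t$ users, define the additive function
$\ell_J(T)=2|T\cap J|-\nu(T)$. It satisfies $\ell_J\leq f$, with equality at $[m]$.

\emph{Secrecy.} Let $J$ consist of the dealer and $t-1$ players. Apply
Lemma \ref{lemma:decoupling} with $Z=D$, retaining the registers $K_JP_{[m]}$ and
tracing out $K_{J^c}G_{[m]}$. In the notation of that lemma,
$\beta(T)=q(T)-k\ell_J(T)+\delta\,\one[1\in T]$. By Eq.~(\ref{eq:strict}),
$s(T)+\beta(T)>0$ for all $T\neq\emptyset$. Thus the state of $K_JP_{[m]}XD^n$
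approaches $\pi\ox(\rho^D)^{\ox n}$ in expected trace distance. This gives
Eq.~(\ref{eq:secrecy}) for the players in $J$.

\emph{Recovery.} Let $J$ consist of $t$ players, and let $E$ purify $\rho$, so that
$S(A_T|E)=s(T^c)-s([m])$. Apply Lemma \ref{lemma:decoupling} with $Z=E$, now
retaining $K_{J^c}G_{[m]}$ and tracing out $K_JP_{[m]}$. Here
$\beta(T)=-q(T)+k\ell_J(T)+\delta\,\one[1\in T]$. By Eq.~(\ref{eq:strict}),
\[
  S(A_T|E)+\beta(T)=s(T^c)+q(T^c)-k\ell_J(T^c)+\delta\,\one[1\in T]>0
  \qquad(T\neq\emptyset).
\]
Hence the state of $XK_{J^c}G_{[m]}E^n$ is within trace norm $\xi$ of
$\pi^X\ox\tau$, where $\tau=\pi\ox(\rho^E)^{\ox n}$ and $\EE\xi\to0$. Conditional on
$X=x$ the global state is pure. Its marginal on $K_{J^c}G_{[m]}E^n$ is within
$2\xi$ of $\tau$ on average over $x$, and the complementary system is
$K_JP_{[m]}D^n$. Since $1\in J^c$, the state $\tau$ has $\pi^{K_1}$ as a tensor
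factor. Uhlmann's theorem therefore gives a channel on $K_JY$ that satisfies
Eq.~(\ref{eq:recovery}) with error at most $\sqrt{2\xi}$.

There are finitely many sets $J$, so one choice of the unitaries makes all errors
tend to zero. As $\delta$ is arbitrary, the shares are ideal.
\end{IEEEproof}

\medskip
For the converses, fix a protocol and put
\[
  h(T)=S(K_T|Y)_\sigma .
\]
We bound $\Lambda[h]$ from above in terms of the source, and from below in terms
of the secret.

\medskip
\begin{lemma}
\label{lemma:monotone}
We have $\Lambda[h]\leq n\Lambda[s]$ in each of the following situations.
\begin{enumerate}[label=(\alph*)]
  \item The weights form a fractional partition.
  \item We are in the pure case, all $P_i$ are trivial, and
  $\sum_{T\ni i}\lambda_T\leq1$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $E$ purify $\rho$; in (b) it is trivial. Dilate every local operation, and let
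the party keep the environment. Write $L_i$ for everything that party $i$ holds at
a given time, and $X$ for the transcript up to then. Conditional on $X$, the state
of $L_{[m]}D^nE^n$ is pure. Put $F(T)=S(L_T|D^nX)$, so that initially $F=ns$.

Suppose that party $i$ acts and announces $X'$. This does not change the joint
state of $X$ and the systems outside $L_i$. If $i\notin T$, then $F(T)$ falls by
$I(X':L_T|D^nX)\geq0$. If $i\in T$, purity gives
$F(T)=S(L_{T^c}E^n|X)-S(D^n|X)$, so $F(T)$ falls by
\[
  I(X':L_{T^c}E^n|X)-I(X':D^n|X)\ \geq\ I(X':E^n|X)-I(X':D^n|X)=:\theta,
\]
with equality for $T=[m]$. Thus $\Lambda[F]$ falls by at least
$(\sum_{T\ni i}\lambda_T-1)\theta$. The first factor vanishes in (a), and the
second in (b). So $\Lambda[F]\leq n\Lambda[s]$ at the end of the protocol, when
$L_i=K_iP_iG_i$ and $G_i$ comprises all that party $i$ discards. It remains to
show $\Lambda[h]\leq\Lambda[F]$.

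In (a), the chain rule and strong subadditivity give
\[
  F(T)\geq S(P_T|D^nX)+h(T)+S(G_T|K_{[m]}Y),
\]
with equality for $T=[m]$. The first and last terms are submodular in $T$ and
vanish at $\emptyset$. By Lemma \ref{lemma:submodular}(i), $\Lambda$ is
non-negative on both.

In (b), the function $\gamma(T)=S(G_T|X)$ is submodular and non-negative. By
Lemma \ref{lemma:submodular}(ii) there is a vector $r\geq0$ with
$r(T)\leq\gamma(T)$ for all $T$ and $r([m])=\gamma([m])$. Given $X$, the state of
$K_{[m]}G_{[m]}$ is pure. Hence $\gamma([m])=h([m])$, and
\[
  F(T)-h(T)=S(G_T|K_TX)\geq S(G_T|K_{[m]}X)=\gamma(T^c)-\gamma([m])\geq-r(T).
\]
Because $r\geq0$, we have $\sum_T\lambda_Tr(T)\leq r([m])=h([m])$. With $F([m])=0$
this gives $\Lambda[F]\geq\Lambda[h]$.
\end{IEEEproof}

\medskip
\begin{lemma}
\label{lemma:gap}
For an $\varepsilon$-good protocol, let $\kappa=\log|K_1|$ and
$\eta=2\varepsilon\kappa+2$. Let $c=2\kappa$ for a quantum secret and $c=\kappa$
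for a classical one. If $T$ is a set of $t-1$ users and $i,j$ are two further
users, then
\begin{equation}
  \label{eq:gap}
  I(K_i:K_j|K_TY)\geq c-3\eta.
\end{equation}
Consequently, $g=h-\frac12(c-3\eta)f$ is submodular.
\end{lemma}

\begin{IEEEproof}
For a set $J$ of players, let $a(J)=S(K_1|K_JY)$. The conditional entropy of $K_1$
differs by at most $\eta$ between states at trace distance at most
$\varepsilon$ \cite{Winter16}. So Eqs.~(\ref{eq:recovery}) and (\ref{eq:secrecy}),
together with data processing, imply
\[
  \kappa-\eta\leq a(J)\leq\kappa\quad(|J|\leq t-1),\qquad
  \kappa-c\leq a(J)\leq\kappa-c+\eta\quad(|J|\geq t).
\]
If the dealer is one of $i,j$, say $i=1$, the left side of Eq.~(\ref{eq:gap}) is
$a(T)-a(Tj)\geq c-2\eta$. Otherwise put $J=T\setminus\{1\}$. The chain rule gives
\[
  I(K_i:K_j|K_JY)-I(K_i:K_j|K_1K_JY)=a(J)+a(Jij)-a(Ji)-a(Jj).
\]
If $1\notin T$, then $|J|=t-1$ and the right side is at least $c-3\eta$. If
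$1\in T$, then $|J|=t-2$ and it is at most $-(c-3\eta)$. Both mutual informations
are non-negative, so Eq.~(\ref{eq:gap}) follows in either case.

The second differences of $h$ are the quantities $I(K_i:K_j|K_TY)\geq0$. Those of
$f$ equal $2$ when $i,j$ are users and $\nu(T)=t-1$, and vanish otherwise. Hence
those of $g$ are non-negative.
\end{IEEEproof}

\medskip
\begin{theorem}
\label{thm:public}
For every state $\rho^{A_{[m]}D}$, any number of helpers and every $1\leq t\leq N$,
the capacities with public qubits are
\[
  Q_t^{\pub}(\rho)=\tfrac12C_t^{\pub}(\rho)=k_t^{\emptyset}(\rho).
\]
Both are attained by non-interactive protocols.
\end{theorem}

\begin{IEEEproof}
Lemma \ref{lemma:coding} gives $Q_t^{\pub}\geq k_t^\emptyset$. Given an
$\varepsilon$-good protocol for a quantum secret, let the dealer apply one of the
$|K_1|^2$ Weyl operators to $K_1$, chosen uniformly. The dealer deposits $K_1$ and
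keeps the label of the operator. By Eq.~(\ref{eq:recovery}), any $t$ players can
read the label with a Bell measurement. By Eq.~(\ref{eq:secrecy}), it is hidden
from any $t-1$, with error at most $2\varepsilon$. So $C_t^{\pub}\geq2k_t^\emptyset$.

Conversely, take an $\varepsilon$-good protocol and a fractional partition. By
Lemmas \ref{lemma:gap} and \ref{lemma:submodular}(i), $\Lambda[g]\geq0$. With
Lemma \ref{lemma:monotone}(a) this gives
\[
  \tfrac12(c-3\eta)\Lambda[f]\leq\Lambda[h]\leq n\Lambda[s].
\]
Lemma \ref{lemma:dual} now yields $c-3\eta\leq2nk_t^\emptyset$, and therefore
$(1-6\varepsilon)c\leq2nk_t^\emptyset+6$. Let $n\to\infty$ and then
$\varepsilon\to0$.
\end{IEEEproof}

\medskip
For $t=1$ and a classical secret, the task is conference key agreement with quantum
public messages. Each player can read the key from its share and the public
record, while the record alone reveals nothing.

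\medskip
\begin{corollary}[Quantum omniscience]
\label{cor:omniscience}
For every state $\rho^{A_{[m]}D}$, if there are no helpers,
\[
  C_1^{\pub}(\rho)=S(A_{[m]}|D)-R^{q}_{\text{CO}}
   =\min_{\cP}\frac{\sum_{T\in\cP}S(A_T|D)-S(A_{[m]}|D)}{|\cP|-1}.
\]
Here $R^{q}_{\text{CO}}$ is the minimum of $R([m])$ over all $R\in\RR^m$ with
$R(T)\geq S(A_T|A_{T^c}D)$ for every $T\subsetneq[m]$.
\end{corollary}

\begin{IEEEproof}
Now $f(T)=2-|T|$ for $T\neq\emptyset$. With $R_i=-q_i-k$, Eq.~(\ref{eq:LP}) says
that $R(T)\leq s(T)-2k$ for $T\neq\emptyset$, with equality at $[m]$. Eliminating
$2k=s([m])-R([m])$ gives the first expression. Lemma \ref{lemma:submodular}(iii),
applied to $b=s-2k$, gives the second.
\end{IEEEproof}

\medskip
For $m=2$ this is the value $I(A_1:A_2|D)$ of \cite{SchW,SWW}. For a classical
source it is the formula of \cite{CN04}. In that case no qubits are needed, at any
threshold.

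\medskip
\begin{theorem}
\label{thm:classical}
Let $A_{[m]}D$ be classical. The capacity for classical secrets, using only
classical public discussion and local operations including erasure, is
$2k_t^\emptyset(\rho)$.
\end{theorem}

\begin{IEEEproof}
The converse is contained in Theorem \ref{thm:public}. For the direct part we use
two facts about independent random binning of the sequences $A_i^n$ at rates
$b_i$. If $b(T)<s(T)$ for all $T\neq\emptyset$, the bin indices become jointly
uniform and independent of $D^n$, in expected total variation \cite[Thm.~1]{YAG}.
If $b(T)>s([m])-s(T^c)$ for all $T\neq\emptyset$, the indices and $D^n$ determine
$A_{[m]}^n$ with vanishing expected error, by the Slepian-Wolf
theorem \cite[Ch.~15.4]{CT}.

As before, we may assume Eq.~(\ref{eq:strict}) and fix $0<\delta<k$. With
$R_i=-q_i-k\,\one[i\leq u]$, it reads
\[
  R(T)+2k\min\{\nu(T),t\}<s(T)\quad(\emptyset\neq T\subsetneq[m]),\qquad
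  R([m])+2kt=s([m]).
\]
Taking $T=\{i\}^c$ shows that $R_i>H(A_i|A_TD)\geq0$. Party $i$ announces a bin
index of rate $R_i+\delta\,\one[i=1]$. Each user keeps a second, independently
drawn index of rate $2k-2\delta\,\one[i=1]$, and everything else is erased.

For a set $J$ of $t$ users, consider all public indices together with those kept
by $J$. If $1\in J$, their rates satisfy
$b(T)=R(T)+2k|T\cap J|-\delta\,\one[1\in T]<s(T)$ for $T\neq\emptyset$, which gives
secrecy. If $1\notin J$, then for $T\neq\emptyset$,
\[
  b(T)=s([m])-R(T^c)-2k|T^c\cap J|+\delta\,\one[1\in T]>s([m])-s(T^c).
\]
So $J$ attains omniscience and can compute the dealer's index. One choice of the
binnings serves all $J$.
\end{IEEEproof}

\section{Distillation of threshold schemes from pure states}
\label{sec:locc}
We now remove the public qubits. The source is a pure state $\psi^{A_{[m]}}$, and
the only resource besides it is classical communication.

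\medskip
\begin{definition}[LOCC capacities]
Let $Q_t(\psi)$ be the supremum of the rates achievable for a quantum secret with
all $P_i$ trivial. Let $Q_t^{\ideal}(\psi)$ be the same supremum with ideal shares.
Thus $Q_t^{\ideal}\leq Q_t\leq Q_t^{\pub}$.
\end{definition}

\medskip
\begin{theorem}
\label{thm:locc}
Let $\psi^{A_{[m]}}$ be any pure state, with any number of helpers, and let
$1\leq t\leq N$.
\begin{enumerate}[label=(\alph*)]
  \item With ideal shares, $Q_t^{\ideal}(\psi)=k_t^{[m]}(\psi)$, which is the value
  of the program (\ref{eq:main}).
  \item With shares of any size, $Q_t(\psi)\leq k_t^{\Omega}(\psi)$, where $\Omega$
  consists of the dealer and the helpers. Equality holds for $t=N$.
\end{enumerate}
The capacities $Q_t^{\ideal}$ and $Q_N$ are attained by non-interactive protocols.
\end{theorem}

\begin{IEEEproof}
Achievability in (a) is Lemma \ref{lemma:coding} with sign constraints on all
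parties. In (b) with $t=N$, use the same lemma, but let each player keep $P_i$ as
part of its share. The set of all players then holds the same systems as before,
and a smaller set holds no more than before.

For the converses, take an $\varepsilon$-good LOCC protocol, with $\kappa$ and
$\eta$ as in Lemma \ref{lemma:gap} and $c=2\kappa$. Fix weights that are admissible
for the program in question. Lemma \ref{lemma:monotone}(b) gives
$\Lambda[h]\leq n\Lambda[s]$, so we need a lower bound on $\Lambda[h]$.

In (a), the share size determines $h$ up to small errors. Every conditional entropy
of $K_i$ has absolute value at most $\kappa+n\varepsilon$. For $T,i,j$ as in
Lemma \ref{lemma:gap}, we have $S(K_i|K_TY)-S(K_i|K_{Tj}Y)\geq2\kappa-3\eta$. With
$\zeta=3\eta+n\varepsilon$ it follows that
\[
  S(K_i|K_TY)\geq\kappa-\zeta,\qquad S(K_i|K_{Tj}Y)\leq-\kappa+\zeta.
\]
Now let $T$ be any set of users not containing the user $i$. Since $u\geq t+1$,
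strong subadditivity shows that $S(K_i|K_TY)$ is within $\zeta$ of $\kappa$ if
$|T|\leq t-1$, and within $\zeta$ of $-\kappa$ if $|T|\geq t$. These values
$\pm\kappa$ are the increments of $\kappa f$. By the chain rule,
\[
  |h(T)-\kappa f(T)|\leq u\zeta\qquad(T\subseteq[m]).
\]

In (b), complete the weights to a fractional partition by adding weight at most
one to each singleton $\{i\}$ with $i\in\Omega$. The submodular function $g$ of
Lemma \ref{lemma:gap} vanishes on a single helper, and $g(\{1\})\leq\frac32\eta$.
Lemma \ref{lemma:submodular}(i) therefore gives $\Lambda[g]\geq-\frac32\eta$ for
the original weights, that is,
\[
  \Lambda[h]\geq\bigl(\kappa-\tfrac32\eta\bigr)\Lambda[f]-\tfrac32\eta.
\]

In both cases we have shown that
\[
  \kappa\Lambda[f]\leq n\Lambda[s]+C(\varepsilon\kappa+\varepsilon n+1),
\]
where $C$ depends only on $m$ and the weights. If $\Lambda[f]>0$, let $n\to\infty$
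and then $\varepsilon\to0$, to obtain $R\Lambda[f]\leq\Lambda[s]$ for every
achievable $R\geq0$. If $\Lambda[f]\leq0$, the same inequality holds because
$\Lambda[s]=\sum_T\lambda_TS(A_T)\geq0$. By Lemma \ref{lemma:dual}, $R$ is feasible.
\end{IEEEproof}

\medskip
The program in (a) is symmetric in the users, so the choice of dealer does not
matter. It requires $q([m])=k(2t-N-1)\geq0$, and thus gives zero for $t\leq N/2$, as
no-cloning demands. At the two ends of the remaining range it has closed forms.
In the following cases, neither larger shares nor public qubits help.

\medskip
\begin{corollary}
\label{cor:closed}
Let $\psi^{A_{[m]}}$ be a pure state.
\begin{enumerate}[label=(\alph*)]
  \item If $2t=N+1$, with any number of helpers, then
  \[
    Q_t^{\ideal}(\psi)=Q_t(\psi)=Q_t^{\pub}(\psi)
     =\min_{T:\,0<\nu(T)<u}\frac{S(A_T)}{\min\{\nu(T),\nu(T^c)\}}.
  \]
  \item If $t=N=m-1$, then
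  \[
    Q_t^{\ideal}(\psi)=Q_t(\psi)=Q_t^{\pub}(\psi)
     =\min_{\cP}\frac{\sum_{T\in\cP}S(A_T)}{2(|\cP|-1)}.
  \]
  This lies between $\frac{m}{2(m-1)}\mu$ and $\mu$, where
  $\mu=\min_{\emptyset\neq T\subsetneq[m]}S(A_T)$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
By Theorems \ref{thm:public} and \ref{thm:locc}(a), it suffices to evaluate
$k_t^\emptyset$ and to attain it with $q\geq0$.

In (a), $f(T)=f(T^c)=\min\{\nu(T),\nu(T^c)\}$ and $q([m])=0$. Adding the
constraints for $T$ and $T^c$ gives $S(A_T)\geq kf(T)$. If this holds for all $T$,
then $q=0$ is feasible.

In (b), $f(T)=|T|$ for $T\neq[m]$, and $f([m])=m-2$. Subtracting the constraint
for $T^c$ from the equality turns Eq.~(\ref{eq:LP}) into
\[
  q(T)\leq b(T):=S(A_T)+k|T|-2k\quad(T\neq\emptyset),\qquad q([m])=b([m]).
\]
By Lemma \ref{lemma:submodular}(iii), this has a solution if and only if
$\sum_{T\in\cP}S(A_T)\geq2k(|\cP|-1)$ for every partition. In that case the
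bipartitions give $S(A_i)\geq k$. Hence $b\geq0$ on non-empty sets, and the same
lemma provides a solution $q\geq0$. For the last claim, bipartitions give the upper
bound, and $\sum_{T\in\cP}S(A_T)\geq|\cP|\mu$ with $|\cP|\leq m$ gives the lower one.
\end{IEEEproof}

\medskip
\begin{remark}
\label{rem:trust}
One may trust only a set $V$ of parties to discard. The others must then use
instruments with one Kraus operator per announced outcome, and end with nothing
but their shares. With ideal shares, the capacity is given by Eq.~(\ref{eq:main})
with the extra constraints $q_i=0$ for $i\notin V$. Indeed, the protocol of
Lemma \ref{lemma:coding} has trivial $G_i$ when $q_i=0$, and any helper that it
ignores can measure and announce its whole system. In the dual program the
weights are constrained only at $i\in V$. This suffices for the proof of
Lemma \ref{lemma:monotone}(b), because $0\leq r_i\leq S(G_i|X)=0$ for $i\notin V$.
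If only the dealer discards and $t>N/2$, then $q_1=k(2t-u)$, and the capacity for
ideal shares becomes $\min S(A_T)/f(T)$ over sets $T\not\ni1$ containing a player.
\end{remark}

\section{Conclusion}
\label{sec:end}
One linear program gives the LOCC capacity of every pure state for ideal threshold
schemes. Without its sign constraints it gives the capacity of every mixed state
when qubits can be made public. It contains the min-cut formula (\ref{eq:mincut})
and the omniscience formula (\ref{eq:CN}) as special cases. In both settings,
interaction gives no advantage, and the capacity depends on the source only
through the entropies of its marginals.

\medskip
\begin{example}
Suppose that $\psi$ is pure, $S(A_T)=s_{|T|}$ depends only on $|T|$, there are no
helpers, and $2t\geq m$. Averaging a feasible $q$ over permutations gives
$q_i=k(2t-m)/m\geq0$. The constraints then say that the concave sequence $s_j$ lies
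above a piecewise linear function, which vanishes at $j=0,m$ and has its only
corner, of height $2kt(m-t)/m$, at $j=t$. Hence
\[
  Q_t^{\ideal}(\psi)=Q_t(\psi)=Q_t^{\pub}(\psi)=\frac{m\,s_t}{2t(m-t)}.
\]
The obvious alternative is to comb the state into EPR pairs \cite{YE} and teleport
the shares, which has rate $s_1/(m-1)$. For $t=m-1$, the optimum is larger by
exactly the factor $m/2$.
\end{example}

\medskip
\begin{example}
Take $m=3$ and $t=N=2$. The W-state and the three-qutrit determinant state, both
examined in \cite{SW}, have capacities
\[
  Q_2(W)=\tfrac34H\bigl(\tfrac13,\tfrac23\bigr)\approx0.689,\qquad
  Q_2(\alpha_3)=\tfrac34\log3\approx1.189,
\]
against $0.459$ and $0.792$ by combing. The GHZ state has capacity $\frac34$, and
in the optimal protocol each party discards a quarter of a qubit per copy.
\end{example}

\medskip
\begin{example}
For a graph with one EPR pair on each edge, $\sum_{T\in\cP}S(A_T)$ is twice the
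number of edges between blocks. So Eq.~(\ref{eq:partition}) is the fractional
spanning tree packing number, which is also the GHZ capacity of the
network \cite{Sun,SE,IRT}. For secret sharing with $t=N=m-1$, the same entropic
formula thus stays exact for every pure state, although a general state has no
edges to pack.
\end{example}

\medskip
Our results do not determine the GHZ capacity of a general pure state. The proof
uses the freedom to accept any code with the required threshold, and a fixed
target state removes that freedom. For $(N+1)/2<t<N$ and shares of unrestricted
size, we have in general only placed $Q_t(\psi)$ between the two programs of
Theorem \ref{thm:locc}. All our converses assume vanishing error, and we leave
strong converses open. Finally, an LOCC formula for mixed states would contain the
bipartite distillable entanglement as the case $m=2$, so it will need different
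ideas.

\appendix
\section*{Simultaneous decoupling by local measurements and partial traces}
The following lemma is a special case of the decoupling theorems of Colomer and
Winter \cite{CW}; see also \cite{CGB}. We include a proof, using their telescoping
expansion, to make clear that the sizes of the measured registers play no role.

\medskip
\begin{lemma}
\label{lemma:decoupling}
Let $\omega^{A_{[m]}Z}$ be a state. For each $n$, embed $A_i^n$ in
$X_i\ox B_i\ox C_i$, and suppose that $\frac1n\log(|C_i|/|B_i|)\to\beta_i$. Let
$\cT_i$ measure $X_i$ in a fixed basis, retain the outcome and $B_i$, and trace out
$C_i$. Let $\cW_i$ be conjugation by independent Haar-random unitaries on these
spaces. If $S(A_T|Z)_\omega+\beta(T)>0$ for all $T\neq\emptyset$, then
\[
  \EE\,\Bigl\|\Bigl(\bigotimes_i\cT_i\circ\cW_i\Bigr)\omega^{\ox n}
      -\pi^{X_{[m]}B_{[m]}}\ox(\omega^Z)^{\ox n}\Bigr\|_1\longrightarrow0.
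\]
\end{lemma}

\begin{IEEEproof}
Put $\Delta_i(M)=\cT_i\cW_i(M)-\pi^{X_iB_i}\Tr M$ and
$\Delta_T=\bigotimes_{i\in T}\Delta_i$. Expanding the tensor product bounds the
norm in question by
\[
  \sum_{T\neq\emptyset}\bigl\|\Delta_T\bigl((\omega^{A_TZ})^{\ox n}\bigr)\bigr\|_1 .
\]
Let $d=|X_i||B_i||C_i|$, and take adjoints in the Hilbert-Schmidt inner product.
The map $\Delta_i$ annihilates the identity and agrees with $\cT_i\cW_i$ on
traceless operators. By Schur's lemma, $\EE\Delta_i^*\Delta_i$ is a multiple of the
projection onto the traceless operators. Its trace is that of $\cT_i^*\cT_i$,
namely $d|B_i|$, less the contribution $|C_i|$ of the normalised identity. So for
$d>1$ the multiple is
\[
  \frac{d|B_i|-|C_i|}{d^2-1}\leq\frac{|B_i|}{d}=\frac1{|X_i||C_i|},
\]
and for $d=1$ we have $\Delta_i=0$. By independence,
\[
  \EE\|\Delta_T(M)\|_2^2\leq\frac{\|M\|_2^2}{|X_T||C_T|}
\]
for every operator $M$ on $A_T^nZ^n$.

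Fix $T$ and $\delta>0$, and take $\widetilde\omega$ and $\tau$ from
Lemma \ref{lemma:AEP} for the state $\omega^{A_TZ}$. Put
$M=\tau^{-1/4}\widetilde\omega\,\tau^{-1/4}$, with inverses taken on the support.
Then
\[
  \|M\|_2^2=\Tr\widetilde\omega\,\tau^{-1/2}\widetilde\omega\,\tau^{-1/2}
   \leq2^{-n(S(A_T|Z)-\delta)}.
\]
H\"older's inequality with exponents $4,2,4$ gives
\[
  \|\Delta_T(\widetilde\omega)\|_1=\|\tau^{1/4}\Delta_T(M)\tau^{1/4}\|_1
   \leq\sqrt{|X_T||B_T|}\,\|\Delta_T(M)\|_2.
\]
Each $\Delta_i$ is a difference of two channels, so $\Delta_T$ enlarges trace norms
by at most $2^m$. Altogether,
\[
  \EE\bigl\|\Delta_T\bigl((\omega^{A_TZ})^{\ox n}\bigr)\bigr\|_1
   \leq2^m\delta+2^{-\frac n2\left(S(A_T|Z)+\beta(T)-\delta-o(1)\right)}.
\]
Let $n\to\infty$ and then $\delta\to0$.
\end{IEEEproof}

\medskip
We end with the known results used above.

\medskip
\begin{lemma}[{Asymptotic equipartition \cite{TCR}}]
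\label{lemma:AEP}
For a state $\omega^{AZ}$, $\delta>0$ and all large $n$, there are a subnormalised
state $\widetilde\omega$ on $A^nZ^n$ and a state $\tau$ on $Z^n$ such that
$\|\widetilde\omega-\omega^{\ox n}\|_1\leq\delta$ and
$\widetilde\omega\leq2^{-n(S(A|Z)-\delta)}\,\one^{A^n}\ox\tau$.
\hfill\IEEEQED
\end{lemma}

\medskip
\begin{lemma}[{Submodular functions \cite[Chs.~44 and 48]{Schrijver}}]
\label{lemma:submodular}
Let $g$ and $b$ be submodular on the subsets of $[m]$, with $g(\emptyset)=0$.
\begin{enumerate}[label=(\roman*)]
  \item Fix an ordering of $[m]$, and let $T_i$ be the set of predecessors of $i$.
  The increments $y_i=g(T_i\cup\{i\})-g(T_i)$ satisfy $y(T)\leq g(T)$ for all $T$,
  and $y([m])=g([m])$. Hence $\Lambda[g]\geq0$ for every fractional partition.
  \item If $g\geq0$, there is a vector $y\geq0$ with $y(T)\leq g(T)$ for all $T$ and
  $y([m])=g([m])$.
  \item A vector $y$ with $y(T)\leq b(T)$ for all $T\neq\emptyset$ and
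  $y([m])=b([m])$ exists if and only if $\sum_{T\in\cP}b(T)\geq b([m])$ for every
  partition $\cP$ of $[m]$. If it exists and $b\geq0$ on non-empty sets, it can be
  chosen non-negative.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
For (i), sum the inequalities $y_i\leq g((T_i\cap T)\cup\{i\})-g(T_i\cap T)$ over
$i\in T$. Then $\sum_T\lambda_Tg(T)\geq\sum_T\lambda_Ty(T)=g([m])$. For (ii), apply
(i) to $T\mapsto\min_{V\supseteq T}g(V)$. This function is submodular and
non-decreasing, and agrees with $g$ at $\emptyset$ and $[m]$. In (iii), necessity
follows by summing over the blocks. For sufficiency, let $\widehat b(T)$ be the
least sum of $b$ over the blocks of a partition of $T$, a single block being
allowed, and let $\widehat b(\emptyset)=0$. This Dilworth truncation is
submodular \cite[Ch.~48]{Schrijver}, and $\widehat b([m])=b([m])$ by assumption.
Apply (i) or (ii) to it.
\end{IEEEproof}

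\begin{thebibliography}{99}
\bibitem{SVW} J. A. Smolin, F. Verstraete and A. Winter, ``Entanglement of assistance and multipartite state distillation,'' \emph{Phys. Rev. A} 72:052317, 2005.
\bibitem{HOW} M. Horodecki, J. Oppenheim and A. Winter, ``Quantum state merging and negative information,'' \emph{Commun. Math. Phys.} 269:107--136, 2007.
\bibitem{CN04} I. Csisz\'ar and P. Narayan, ``Secrecy capacities for multiple terminals,'' \emph{IEEE Trans. Inf. Theory} 50(12):3047--3061, 2004.
\bibitem{ChanZheng} C. Chan and L. Zheng, ``Mutual dependence for secret key agreement,'' in \emph{Proc. CISS}, 2010.
\bibitem{SW} F. Salek and A. Winter, ``Multi-user distillation of common randomness and entanglement from quantum states,'' \emph{IEEE Trans. Inf. Theory} 68(2):976--988, 2022; arXiv:2008.04964.
\bibitem{VC} P. Vrana and M. Christandl, ``Distillation of Greenberger-Horne-Zeilinger states by combinatorial methods,'' \emph{IEEE Trans. Inf. Theory} 65(9):5945--5958, 2019.
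\bibitem{SW2} F. Salek and A. Winter, ``New protocols for conference key and multipartite entanglement distillation,'' arXiv:2308.01134, 2023.
\bibitem{Sun} H. Sun, ``The capacity of conference key agreement over GHZ networks,'' arXiv:2611.32886, 2026.
\bibitem{SE} S. Shekhar and D. Elkouss, ``An entanglement monotone for GHZ distillation,'' arXiv:2611.37558, 2026.
\bibitem{IRT} M. Ishihara, W. Roga and M. Takeoka, ``Fundamental limits of multipartite entanglement and common key distribution in quantum networks,'' arXiv:2611.38674, 2026.
\bibitem{YE} D. Yang and J. Eisert, ``Entanglement combing,'' \emph{Phys. Rev. Lett.} 103:220501, 2009.
\bibitem{HBB} M. Hillery, V. Bu\v{z}ek and A. Berthiaume, ``Quantum secret sharing,'' \emph{Phys. Rev. A} 59:1829, 1999.
\bibitem{CGL} R. Cleve, D. Gottesman and H.-K. Lo, ``How to share a quantum secret,'' \emph{Phys. Rev. Lett.} 83:648, 1999.
\bibitem{Gottesman} D. Gottesman, ``Theory of quantum secret sharing,'' \emph{Phys. Rev. A} 61:042311, 2000.
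\bibitem{Imai} H. Imai, J. M\"uller-Quade, A. C. A. Nascimento, P. Tuyls and A. Winter, ``A quantum information theoretical model for quantum secret sharing schemes,'' arXiv:quant-ph/0311136, 2003.
\bibitem{SchW} B. Schumacher and M. D. Westmoreland, ``Quantum mutual information and the one-time pad,'' \emph{Phys. Rev. A} 74:042305, 2006.
\bibitem{SWW} K. Sharma, E. Wakakuwa and M. M. Wilde, ``Conditional quantum one-time pad,'' \emph{Phys. Rev. Lett.} 124:050503, 2020; arXiv:1703.02903.
\bibitem{Wakakuwa} E. Wakakuwa, ``Quantum multiple-access one-time pad,'' arXiv:2208.12016, 2022.
\bibitem{LNP} G. Lalou, H. Natur and U. Pereg, ``Quantum secret sharing rates,'' arXiv:2512.22049, 2025.
\bibitem{CN10} I. Csisz\'ar and P. Narayan, ``Capacity of a shared secret key,'' in \emph{Proc. ISIT}, 2010.
\bibitem{ZLLS} S. Zou, Y. Liang, L. Lai and S. Shamai, ``An information theoretic approach to secret sharing,'' \emph{IEEE Trans. Inf. Theory} 61(6):3121--3136, 2015.
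\bibitem{Helwig} W. Helwig, W. Cui, J. I. Latorre, A. Riera and H.-K. Lo, ``Absolute maximal entanglement and quantum secret sharing,'' \emph{Phys. Rev. A} 86:052335, 2012.
\bibitem{RTN} P. Hayden, S. Nezami, X.-L. Qi, N. Thomas, M. Walter and Z. Yang, ``Holographic duality from random tensor networks,'' \emph{J. High Energy Phys.} 2016(11):9, 2016.
\bibitem{ADHW} A. Abeyesinghe, I. Devetak, P. Hayden and A. Winter, ``The mother of all protocols: restructuring quantum information's family tree,'' \emph{Proc. R. Soc. A} 465:2537--2563, 2009.
\bibitem{CW} P. Colomer and A. Winter, ``Decoupling by local random unitaries without simultaneous smoothing, and applications to multi-user quantum information tasks,'' arXiv:2304.12114, 2023.
\bibitem{CGB} H.-C. Cheng, L. Gao and M. Berta, ``Quantum broadcast channel simulation via multipartite convex splitting,'' arXiv:2304.12056, 2023.
\bibitem{Yang} D. Yang, K. Horodecki, M. Horodecki, P. Horodecki, J. Oppenheim and W. Song, ``Squashed entanglement for multipartite states and entanglement measures based on the mixed convex roof,'' \emph{IEEE Trans. Inf. Theory} 55(7):3375--3387, 2009.
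\bibitem{AHS} D. Avis, P. Hayden and I. Savov, ``Distributed compression and multiparty squashed entanglement,'' \emph{J. Phys. A} 41:115301, 2008.
\bibitem{Csirmaz} L. Csirmaz, ``The size of a share must be large,'' \emph{J. Cryptology} 10:223--231, 1997.
\bibitem{Winter16} A. Winter, ``Tight uniform continuity bounds for quantum entropies: conditional entropy, relative entropy distance and energy constraints,'' \emph{Commun. Math. Phys.} 347:291--313, 2016.
\bibitem{YAG} M. H. Yassaee, M. R. Aref and A. Gohari, ``Achievability proof via output statistics of random binning,'' \emph{IEEE Trans. Inf. Theory} 60(11):6760--6786, 2014.
\bibitem{CT} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed., Wiley, 2006.
\bibitem{TCR} M. Tomamichel, R. Colbeck and R. Renner, ``A fully quantum asymptotic equipartition property,'' \emph{IEEE Trans. Inf. Theory} 55(12):5840--5847, 2009.
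\bibitem{Schrijver} A. Schrijver, \emph{Combinatorial Optimization: Polyhedra and Efficiency}, Springer, 2003.
\end{thebibliography}

\end{document}
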